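# Computational Limits of Data-Dependent Sampling for Association Rule Mining

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chakaravarthy, Pandit and Sabharwal showed that ε-close frequent itemsets and association rules can be mined from $O((\Delta+\log(1/\theta))/(\epsilon^2\theta))$ random transactions. Here θ is the support threshold and Δ bounds the transaction length. Many databases need far fewer transactions, and much later work has sought an efficient way to recognize them. We prove, under standard complexity assumptions, that no general way exists.

Fix $\theta\le1/2$, $\epsilon\le1/256$ and $\delta>0$, and let Δ grow. Consider any polynomial-time sampling scheme that is correct with probability 3/4 on every database. Unless NP = RP, it keeps $\Omega(\Delta/(\epsilon^2\theta))$ transactions on some databases where $\Delta^\delta$ random transactions estimate all frequencies to within $\epsilon\theta/100$. The constant is absolute, so this matches the original bound. Unless NP has randomized algorithms running in time $n^{O(\log\log n)}$, the scheme also keeps $\Omega(\Delta^{1-\delta})$ transactions on some databases of VC-dimension at most $\Delta^\delta$.

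We also locate the point at which adaptation becomes hard. A polynomial-time scheme can stop early whenever $O(\log\Delta)$ transactions estimate all frequencies. Under the randomized exponential time hypothesis, it must keep $\Omega(\Delta)$ transactions on some databases where $(\log\Delta)^{1+\delta}$ do so. All three lower bounds extend to arbitrary summaries, gaining a factor of Δ when size is measured in bits.

**Categories and Subject Descriptors:** F.2 [Analysis of Algorithms and Problem Complexity]; H.2.8 [Database Applications]: Data Mining

**General Terms:** Algorithms, Theory

**Keywords:** association rules, progressive sampling, VC-dimension, hardness of approximation

## 1. INTRODUCTION

Association rule mining [1] looks for sets of items that often occur together, and for rules that predict one item from others. On a massive database it is natural to mine a random sample. The central question is then how large the sample must be.

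Chakaravarthy, Pandit and Sabharwal [4] made this question precise through the notion of an *ε-close* solution. They proved that $O((\Delta+\log(1/\theta))/(\epsilon^2\theta))$ transactions suffice, whatever the numbers of items and transactions. They closed by asking whether much smaller samples give similar accuracy in practice.

For many databases a smaller sample does work. To use one with a guarantee, however, an algorithm must be able to tell that it works. Three approaches have been pursued: compute a finer parameter of the database, enlarge the sample until a stopping condition holds, or select the transactions more carefully. In each case one hopes for an efficient method whose sample is nearly as small as the given database permits.

We show that this goal is unattainable in general, under standard complexity assumptions and for fixed $\theta\le1/2$ and $\epsilon\le1/256$. For every efficient and correct method there are databases on which a tiny uniform sample estimates all frequencies, yet the method keeps a constant fraction of the sample prescribed in [4]. The method may read the whole database, weight the transactions, or output a sketch of any kind. The mining performed afterwards may take unlimited time. The obstacle also persists, up to a factor $\Delta^\delta$, on databases of small VC-dimension, where small samples suffice for every fixed support and accuracy.

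The proofs have two main ingredients. The first is a construction that places many random bits in a database behind a constraint system. If the system has a good solution, every ε-close answer reveals much of that information. Otherwise the items that give access to it have almost no effect on frequencies beyond what a few events describe, and a small sample suffices. An efficient method cannot tell these cases apart.

The second ingredient is a constraint system with a very large gap. In one case a constant fraction of its constraints can hold together. In the other case only a tiny polynomial number can. We obtain this gap by an entropy argument, and it yields the result on VC-dimension.

### 1.1 Prior Work

Toivonen [23] and Zaki et al. [24] studied sampling through Chernoff bounds and experiments. The bound in terms of Δ is from [4]. Riondato and Upfal [21] gave bounds in terms of the VC-dimension of the database. Since that quantity is expensive to compute, they introduced the *d-index*, an efficiently computable upper bound on it.

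Progressive sampling has used similarity between samples [16], observed frequencies [18], and Rademacher averages [22]. The stopping condition of [22] is designed to avoid mining the sample. Pellegrina et al. [17] obtain sharper estimates by searching the pattern space. Chen et al. [6] and Brönnimann et al. [3] refine a large sample into a small one. To our knowledge, no earlier result rules out a polynomial-time method that is nearly optimal on every database.

The closest lower bounds are those of Liberty et al. [13]. They show that uniform sampling is an essentially optimal itemset sketch in the worst case; see also [7]. Their hard databases have no small summary at all, so their bounds leave adaptation to easy databases open. Our counting argument in Section 4.2 follows this line of work and the reconstruction attacks of Dinur and Nissim [8]. Hiding an incompressible object behind a hard formula is a folklore device in minimization problems. Here it must be done using itemset frequencies alone, at a constant-factor cost in transaction length.

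A shattered set of transactions corresponds to an induced matching between transactions and the items they lack. Induced matchings are hard to approximate [5]. That fact does not give our results, because a matching that covers a vanishing fraction of the database can be ignored at fixed support. We need the hidden structure to carry a constant fraction of the weight.

We use three hardness results as black boxes [11, 12, 14]. Section 5 also borrows the use of accepting views from Feige et al. [9], random sparsification from Zuckerman [25], and ideas from the analysis of repeated games [10, 20].

## 2. ASSOCIATION RULE MINING

A database $T$ is a list of transactions, each a set of at most Δ items. The *frequency* $f(X)$ of an itemset $X$ is the fraction of transactions containing it. A rule $W\Rightarrow I$, where $I\notin W$, has *support* $f(W\cup\{I\})$ and *confidence* $f(W\cup\{I\})/f(W)$.

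We use the two problems defined in [4].

- An *ε-close family of itemsets* contains every itemset of frequency at least θ, and none of frequency below $(1-\epsilon)\theta$.
- An *ε-close family of rules* contains every rule of support at least θ and confidence at least γ. It contains no rule of support below $(1-\epsilon)\theta$ or confidence below $(1-\epsilon)\gamma$.

Every result below holds for each of the two problems.

Throughout, we fix rational numbers
$$0<\theta\le 1/2,\qquad 0<\epsilon\le 1/256,\qquad 0<\gamma\le1,$$
and let Δ tend to infinity. In the proofs, constants may depend on these numbers unless we call them *absolute*. We write $\log$ for the logarithm to base 2.

Samples are drawn with replacement. Fix a set of transactions. By Hoeffding's inequality, its share of a sample of size $S$ differs from its share of $T$ by more than $x$ with probability at most
$$2e^{-2x^2S}.\tag{1}$$

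A set $R$ of transactions is *shattered* if each subset of $R$ has the form $\{t\in R:X\subseteq t\}$ for some itemset $X$. The *VC-dimension* of $T$ is the size of its largest shattered set.

## 3. PROBLEM FORMULATION

Put $\xi=\epsilon\theta/100$. A sample is *accurate* if every itemset has sample frequency within ξ of its true frequency. A database is *$s$-easy* if, for each $S\ge s$, a sample of size $S$ is accurate with probability at least 0.99. A database of VC-dimension ν is $O((\nu+1)/\xi^2)$-easy [21].

Any sample whose errors are at most $10\xi$ solves both mining problems. Mine it with thresholds $(1-\epsilon/2)\theta$ and $(1-\epsilon/2)\gamma$. The support conditions are immediate. For a rule of support at least $(1-\epsilon)\theta$, both frequencies in its confidence have relative error at most $\epsilon/9$. Each of the true and sample confidences is therefore at least $1-2\epsilon/9$ times the other, which gives the confidence conditions.

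We now define the methods to which our bounds apply. A *summarizer* is a randomized algorithm that reads $T$ and outputs a bit string. It comes with a *reporter*, an arbitrary function that maps this string and Δ to a family of itemsets or rules. The summarizer is *valid* if, on every database, the report is ε-close with probability at least 3/4. It is *efficient* if it runs in time polynomial in Δ and the size of $T$. The reporter has no time limit.

A *sampling scheme* is a summarizer whose output is a list of transactions, each with an optional weight of at most Δ bits. This covers data-dependent sample sizes, progressive sampling, importance sampling and refined samples.

Our hard instances are *block databases*. Their items form at most $1/\theta$ fixed blocks of Δ items, and each transaction lies within one block. A weighted transaction can then be written in $3\Delta$ bits. A lower bound of τ bits thus gives a lower bound of $\tau/(3\Delta)$ transactions.

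We say that a summarizer *needs $\tau(\Delta)$ bits on a class* if, for infinitely many Δ, the class contains a block database on which the summary is longer than $\tau(\Delta)$ with probability greater than 1/2.

### 3.1 Easy Databases: a Simple Scheme

Given enough time, an algorithm can adapt to easy databases by comparing two samples. The idea is standard (compare [16]), and we include it as a baseline.

Fix $s$, and let $S_i=2^i\lceil\xi^{-2}\rceil$. For $i=0,1,\ldots$, while $S_i\le2\max\{s,S_0\}$, draw two fresh samples of size $S_i$. If they agree on all frequencies to within $2\xi$, output the first. If no stage succeeds, use the algorithm of [4] with failure probability 1/10.

Suppose the first sample of a stage has error above $4\xi$ on some itemset. The stage succeeds only if the second sample has error above $2\xi$ on that same itemset. By (1), the total probability of such a mistake is at most $\sum_i2e^{-8\cdot2^i}<0.01$. So the scheme is valid.

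On an $s$-easy database, the first stage with $S_i\ge s$ succeeds with probability at least 0.98. To test agreement, it suffices to examine intersections of sampled transactions. Indeed, an itemset that occurs in the samples lies in the same sampled transactions as the intersection of those containing it. We obtain the following.

**PROPOSITION 3.1.** *For every $s\ge1$ there is a valid sampling scheme, running in $2^{O(s)}$ times polynomial time, that draws $O(s)$ transactions with probability at least 0.98 on every $s$-easy database.*

### 3.2 Main Question

The simple scheme is efficient when $s=O(\log\Delta)$. For larger $s$, one might hope to trade a larger sample for less time. For instance, can an efficient scheme manage with $s^{10}$ transactions, or $s\sqrt\Delta$, or merely $o(\Delta)$? The following theorems say that it cannot. In each of them, $0<\delta<1$ is an arbitrary constant.

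In Section 4 we prove two theorems about easy databases.

**THEOREM 3.2.** *There is an absolute constant $c_0>0$ with the following property. Unless NP = RP, every efficient valid summarizer needs*
$$\frac{c_0\,\Delta^2}{\epsilon^2\theta}$$
*bits on $\Delta^\delta$-easy databases. In particular, every efficient valid sampling scheme needs $c_0\Delta/(3\epsilon^2\theta)$ transactions on them.*

The next theorem assumes the *randomized exponential time hypothesis*: 3SAT on formulas with $n$ clauses has no bounded-error algorithm running in time $2^{o(n)}$.

**THEOREM 3.3.** *Under the randomized exponential time hypothesis, every efficient valid summarizer needs $c_\epsilon\Delta^2/\theta$ bits on $(\log\Delta)^{1+\delta}$-easy databases. Here $c_\epsilon>0$ depends only on ε.*

In Section 5 we treat VC-dimension.

**THEOREM 3.4.** *Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{O(\log\log n)})$, every efficient valid summarizer needs $\Delta^{2-\delta}$ bits on databases of VC-dimension at most $\Delta^\delta$.*

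## 4. THE CONSTRUCTION AND ITS ANALYSIS

All three theorems use one construction, applied to different constraint systems.

### 4.1 The Database

A *gate* Γ consists of Λ *literals* and $q$ *colors*. Each color $c$ has a set $\beta_c$ of *banned* literals. It also has at most $K$ *views*, each of which is a set of literals.

A color $c$ is *open* for a set $U$ of literals if $U\cap\beta_c=\emptyset$ and $U$ contains some view of $c$. The *value* $\alpha(\Gamma)$ is the largest fraction of colors that are open for a single set $U$.

For example, take a graph and use its vertices as both literals and colors. Let color $c$ ban its neighbors and have the single view $\{c\}$. The colors open for $U$ are the isolated vertices of the subgraph induced by $U$. The value is therefore the relative size of a largest independent set.

Let $\Delta\ge3Kq$ be large, and put
$$b=\Big\lfloor\frac{\Delta}{3Kq}\Big\rfloor,\qquad d=qb,\qquad \kappa=\Big\lfloor\frac\Delta3\Big\rfloor,$$
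$$L=\Big\lfloor\frac1{(256\epsilon)^2}\Big\rfloor,\qquad D=\Big\lceil\frac1\epsilon\Big\rceil,\qquad B=\Big\lfloor\frac1{2\theta}\Big\rfloor.$$

The database $T(\Gamma,z)$ depends on a bit array $z$. It has $B$ blocks, each with its own items and its own part of $z$. We describe one block.

A *bin* is a pair $(c,j)$, where $c$ is a color and $j\in[b]$. Each of the $d$ bins has $L$ transactions $(c,j,i)$, $i\in[L]$, which we call *rows*. Their items are as follows.

| Item | Row $(c,j,i)$ contains it when |
|---|---|
| address item $(c',v,j')$, for each bin $(c',j')$ and view $v$ of $c'$ | $v\cap\beta_c=\emptyset$ and $(c',j')\ne(c,j)$ |
| data item $u\in[\kappa]$ | $z(c,j,i,u)=1$ |
| mask item $E$, for each $E\subseteq[L]$ | $i\in E$ |
| level items $g_0,\ldots,g_D$, and an item $\star$ | always |

There are at most $Kd+\kappa+2^L+D+2\le\Delta$ items. The block also has $D$ *filler* transactions. Filler number $x$ contains all the items of the block except $g_0,\ldots,g_{x-1}$.

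We repeat transactions so that each row makes up a fraction $\theta/(dL)$ of the database, and each filler a fraction $\theta/D$. The blocks take up a fraction $2B\theta\le1$, and the remaining transactions are empty. As θ is a fixed rational, $O(\Delta)$ transactions suffice.

Let $X$ be an itemset of one block with no level items. Write $\phi_z(X)$ for the fraction of that block's rows containing $X$. Exactly $x$ fillers contain $g_x$, so
$$f(X\cup\{g_x\})=\theta\,\big(\phi_z(X)+x/D\big).\tag{2}$$

From now on, $z$ is uniformly random.

### 4.2 Gates of Large Value

We first show that a gate of large value exposes a constant fraction of the bits of $z$.

**LEMMA 4.1.** *There is an absolute constant $c_0>0$ such that the following holds. Let $\alpha(\Gamma)\ge1/4$, and fix a reporter. With probability $1-o(1)$, no string of at most $c_0\Delta^2/(K\epsilon^2\theta)$ bits yields an ε-close report for $T(\Gamma,z)$.*

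PROOF. Choose a set $U$ that opens at least a quarter of the colors. Choose a view $v_c\subseteq U$ for each open color $c$. Call a bin open if its color is open, and let $d'\ge d/4$ be the number of open bins in a block. Fix all the bits of $z$ outside the open bins. This leaves $M=Bd'L\kappa$ free bits.

Let $z,z'$ differ in at least $M/4$ free bits. We claim that their databases have no common ε-close solution.

Choose a block in which they differ in at least $d'L\kappa/4$ bits. For a data item $u$, a mask $E$ and an open bin $(c,j)$, put
$$y_{c,j}=\sum_{i\in E}\big(z(c,j,i,u)-z'(c,j,i,u)\big).$$

Suppose $h$ of the $L$ differences belonging to this bin and data item are nonzero. Choose $E$ uniformly, and let $\bar y_{c,j}$ be the same sum over the complement of $E$. Then $y_{c,j}-\bar y_{c,j}$ is a sum of $h$ independent signs. Its second moment is $h$ and its fourth moment is at most $3h^2$. By Hölder's inequality, its expected absolute value is at least $\sqrt{h/3}$. Since $y_{c,j}$ and $\bar y_{c,j}$ have the same distribution,
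$$\mathbb E|y_{c,j}|\ge\frac{\sqrt h}{4}\ge\frac{h}{4\sqrt L}.$$

Sum over the open bins and average over $u$. We find $u$ and $E$ with
$$\sum_{(c,j)\text{ open}}|y_{c,j}|\ge\frac{d'\sqrt L}{16}\ge\frac{d\sqrt L}{64}.$$
After exchanging $z$ and $z'$ if necessary, the positive values $y_{c,j}$ sum to at least $d\sqrt L/128$.

Let $X$ consist of $u$, $E$, and the address items $(c,v_c,j)$ of the open bins with $y_{c,j}\le0$. No open color bans a literal of $U$. Hence a row of an open bin contains all these address items exactly when its bin has $y_{c,j}>0$. The rows of the other bins are identical in the two databases. Therefore
$$\phi_z(X)-\phi_{z'}(X)\ge\frac1{128\sqrt L}\ge2\epsilon.$$

Take the least $x\in\{0,\ldots,D\}$ with $\phi_z(X)+x/D\ge1$. This sum is less than $1+\epsilon$. By (2), the itemset $X\cup\{g_x\}$ has frequency at least θ under $z$, and below $(1-\epsilon)\theta$ under $z'$. The rule $X\cup\{g_x\}\Rightarrow\star$ has these same supports, and it has confidence 1 under $z$. This proves the claim for both problems.

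Consequently, the arrays for which a given report is ε-close lie in a Hamming ball of radius $M/4$. Such a ball has probability at most $e^{-M/8}$. There are fewer than $2^{M/8+1}$ strings of length at most $M/8$. The probability that any of them yields an ε-close report is thus at most $2(2/e)^{M/8}=o(1)$.

Finally, we have $B\ge1/(4\theta)$, $d'\ge\Delta/(24K)$, $L\ge\frac12(256\epsilon)^{-2}$ and $\kappa\ge\Delta/4$. So $M/8\ge c_0\Delta^2/(K\epsilon^2\theta)$ for an absolute constant $c_0$. ∎

### 4.3 Gates of Small Value

A block has exponentially many itemsets. When the value is small, we show that the transactions containing each one are nearly determined by a short description.

**LEMMA 4.2.** *Let $\alpha(\Gamma)\le\epsilon/200$ and $K=O(1)$. With probability $1-o(1)$, the database $T(\Gamma,z)$ is $O(\Lambda+\log\Delta)$-easy.*

PROOF. Put $r=\lceil\log(400/\epsilon)\rceil$. A fixed set of $r$ data items lies in each row of its block independently, with probability $2^{-r}\le\epsilon/400$. A block has $\Omega(\Delta)$ rows. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ every such set lies in at most an $\epsilon/200$ fraction of the rows. Assume that this holds.

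The empty itemset, and itemsets that lie in no block, are estimated exactly by every sample. Let $X$ be any other itemset. Let $U$ be the union of the views in its address items. Let $Z$ be its data items, and $X_0$ its remaining items that are not address items. We define two sets of transactions $\mathcal E^-\subseteq\mathcal E^+$. Both include the fillers that contain $X_0$. Their rows are chosen as follows.

- If $|Z|\ge r$, then $\mathcal E^+$ includes the rows containing the first $r$ items of $Z$, and $\mathcal E^-$ includes no rows.
- If $|Z|<r$, then $\mathcal E^+$ includes the rows that contain $Z\cup X_0$ and whose color bans no literal of $U$. Of these, $\mathcal E^-$ includes those whose color is not open for $U$.

All these transactions are taken from the block of $X$.

Every transaction containing $X$ belongs to $\mathcal E^+$. Conversely, a filler in $\mathcal E^-$ contains $X$. Consider a row of $\mathcal E^-$ with color $c$. This color bans nothing in $U$ and is not open, so $U$ contains no view of $c$. Hence $X$ has no address item of color $c$, and the row contains $X$.

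In both cases, $\mathcal E^+\setminus\mathcal E^-$ makes up at most a fraction $\epsilon\theta/200=\xi/2$ of the database. If a sample estimates the shares of both sets to within $\xi/2$, it therefore estimates $f(X)$ to within ξ.

The two sets are determined by the block, $U$, $X_0$, and at most $r$ data items. There are $O(2^\Lambda\Delta^r)$ possibilities. Equation (1) and a union bound complete the proof. ∎

### 4.4 Proofs of Theorems 3.2 and 3.3

The next lemma turns short summaries into a test for satisfiability.

**LEMMA 4.3.** *Let $\mathcal C$ be a class of databases. Suppose that from a 3SAT formula of size $n$ we can compute $\Delta\ge n$, and generate a gate Γ with $3Kq\le\Delta$, in time polynomial in Δ. Suppose also that, with probability $1-o(1)$:*

- *$\alpha(\Gamma)\ge1/4$ if the formula is satisfiable;*
- *$T(\Gamma,z)\in\mathcal C$ if it is unsatisfiable.*

*Let $\tau(\Delta)\le c_0\Delta^2/(K\epsilon^2\theta)$ be efficiently computable. If some efficient valid summarizer does not need $\tau(\Delta)$ bits on $\mathcal C$, then 3SAT has a bounded-error algorithm running in time polynomial in Δ.*

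PROOF. Build $T(\Gamma,z)$, run the summarizer, and test whether its output has at most $\tau(\Delta)$ bits. The reporter is never run.

For a large unsatisfiable formula, the output is short with probability at least $1/2-o(1)$. For a satisfiable formula, Lemma 4.1 shows that it is both short and correct with probability $o(1)$. By validity, it is then short with probability at most $1/4+o(1)$. A constant number of independent trials separates the two cases. ∎

In applying this lemma we may assume that δ is rational.

**Proof of Theorem 3.2.** We use a consequence of the 2-to-2 Games Theorem, whose proof was completed by Khot, Minzer and Safra [12]. For every $\eta>0$, 3SAT reduces in polynomial time to distinguishing between:

- graphs with an independent set of relative size at least $1-1/\sqrt2-\eta$, which arise from satisfiable formulas;
- graphs in which every independent set has relative size at most η.

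Take $\eta=\epsilon/200$, and form the gate of the graph as in Section 4.1. It has $K=1$ and $\Lambda=q$. Its value exceeds 1/4 in the first case and is at most $\epsilon/200$ in the second.

Put $\Delta=(n+q)^{\lceil2/\delta\rceil}$, so that $\Lambda\le\Delta^{\delta/2}$. In the second case, Lemma 4.2 makes the database $\Delta^\delta$-easy with probability $1-o(1)$. If the stated lower bound failed, Lemma 4.3 would give NP ⊆ BPP, and hence NP = RP. ∎

**Proof of Theorem 3.3.** An instance of Label Cover is a bipartite graph with one label set for each side. Each edge has a set of allowed pairs of labels. Moshkovitz and Raz [14] give, for each constant $\sigma>0$, a polynomial-time reduction from 3SAT to Label Cover with these properties:

- The instance has size $n^{1+o(1)}$, and the label sets have size bounded in terms of σ.
- A satisfiable formula yields a labeling that satisfies all edges.
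- For an unsatisfiable formula, every labeling satisfies at most a fraction σ of the edges.

Take the pairs (vertex, label) as literals. Create one color for each edge and each subset of the literals at its two endpoints. The color bans that subset. Its views are the pairs of literals allowed by the edge. A satisfying labeling opens exactly a quarter of the colors.

Now let the formula be unsatisfiable, and fix $U$ and an integer ℓ. If an endpoint of an edge has more than ℓ labels in $U$, at most a fraction $2^{-\ell}$ of that edge's colors are open.

Next choose a label for each vertex at random from its labels in $U$, or arbitrarily if it has none. Every remaining edge that has a view inside $U$ is satisfied with probability at least $\ell^{-2}$. Such edges therefore form a fraction at most $\ell^2\sigma$ of all edges. Hence
$$\alpha(\Gamma)\le2^{-\ell}+\ell^2\sigma.$$

Choose ℓ, and then σ, to make this at most $\epsilon/200$. Then $K$ depends only on ε, while $q$ and Λ are at most $n^{1+o(1)}$. Put $\Delta=2^{\lceil n^{1/(1+\delta/2)}\rceil}$. By Lemma 4.2, the database is $(\log\Delta)^{1+\delta}$-easy with probability $1-o(1)$. Time polynomial in Δ is $2^{o(n)}$, so Lemma 4.3 proves the theorem. ∎

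## 5. DATABASES OF SMALL VC-DIMENSION

We now prove Theorem 3.4. The databases used so far can have large VC-dimension, because rows from the $b$ bins of one color can be shattered. We therefore take $b=1$.

### 5.1 Bounding the Dimension

**LEMMA 5.1.** *Let $\Delta=3Kq$. With probability $1-o(1)$, the VC-dimension of $T(\Gamma,z)$ is at most $\alpha(\Gamma)q+\Lambda+O(\log\Delta)$.*

PROOF. Let $R$ be shattered, with $|R|\ge3$. For each $t\in R$, choose an item that is absent from $t$ and present in every other member of $R$. Call it the *private item* of $t$. Any two members share an item, so $R$ lies in one block. We count the members according to their private items.

Only $O(1)$ members have a mask item, a level item or $\star$. All other members are rows.

Suppose $x$ members have data items. This prescribes $x^2$ bits of $z$. Such a configuration exists with probability at most $B(dL\kappa)^x2^{-x^2}$, which is $o(1)$ for $x=\lceil4\log\Delta\rceil$.

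It remains to consider a row of color $c$ whose private item is an address item with view $v$. If $v$ meets $\beta_c$, then $c$ bans a literal that no other row of $R$ bans. There are at most Λ rows of this kind.

If $v$ avoids $\beta_c$, then the address item must have color $c$. Rows of this kind have distinct colors, since all rows of color $c$ lack that item. Let $U$ be the union of their views. Each of these views avoids the banned set of every row in $R$. All these colors are therefore open for $U$, and there are at most $\alpha(\Gamma)q$ of them. ∎

### 5.2 A Gate with a Polynomial Gap

We need a gate with far fewer literals than colors. Its value must be constant for satisfiable formulas and close to $1/q$ for unsatisfiable ones.

We start from probabilistically checkable proofs with few accepting answers, due to Håstad [11]; see also Håstad and Khot [15]. For every integer $C\ge1$, there are integers $Q$ and $F\ge2$ and a polynomial-time verifier for 3SAT with the following properties.

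- It chooses $r$ uniformly from a set $\mathcal R$ of polynomial size.
- It reads positions $p_r(1),\ldots,p_r(Q)$ of a binary proof of polynomial length $n'$.
- For each $r$, it accepts at most $F$ answer strings in $\{0,1\}^Q$.
- A satisfiable formula has a proof that is always accepted.
- For an unsatisfiable formula, every proof is accepted with probability at most $\sigma=F^{-(4C+8)}$.

For a large integer $k$, put
$$K=F^k,\qquad q=F^{Ck},\qquad \ell=2\ln q,\qquad w=\lceil Q\log\ell\rceil.$$
Since $w=O(\log k)$, we may assume that $k\ge2w$.

A literal is a pair $(\mathbf p,\mathbf a)$, where $\mathbf p\in[n']^w$ and $\mathbf a\in\{0,1\}^w$. It asserts that the proof has bits $\mathbf a$ at positions $\mathbf p$. Thus $\Lambda=(2n')^w$.

A *probe* consists of a sequence of distinct indices $i_1,\ldots,i_w\in[k]$ and a sequence $x_1,\ldots,x_w\in[Q]$. Let Π be the number of probes. For $\mathbf r\in\mathcal R^k$, a probe determines the positions
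$$\mathbf p=\big(p_{r_{i_1}}(x_1),\ldots,p_{r_{i_w}}(x_w)\big).$$
Given answer strings $y_1,\ldots,y_k$, it also determines the bits $\mathbf a=(y_{i_1}(x_1),\ldots,y_{i_w}(x_w))$.

We generate the $q$ colors independently, each as follows.

1. Choose $\mathbf r\in\mathcal R^k$ uniformly.
2. For every choice of accepted answer strings $y_1,\ldots,y_k$ for $r_1,\ldots,r_k$, create a view. It consists of the literals determined by all the probes.
3. For each probe and each $\mathbf a\in\{0,1\}^w$, independently ban $(\mathbf p,\mathbf a)$ with probability $1/(2\Pi)$, where $\mathbf p$ is the probe's tuple of positions.

A color has at most $K$ views. Since $\Pi\le(kQ)^w\le q$ for large $k$, the construction takes time polynomial in $n$, $q$ and Λ.

**LEMMA 5.2.** *If the formula is satisfiable, then $\alpha(\Gamma)\ge1/4$ with probability $1-o(1)$.*

PROOF. Let $U$ consist of the literals that agree with a correct proof. Every color has a view inside $U$. Exactly Π of the trials in step 3 concern literals of $U$. Each color is thus open with probability at least 1/2, independently of the others. Hoeffding's inequality gives the result. ∎

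Now suppose the formula is unsatisfiable, and fix any set $U$ of literals. Write $U_{\mathbf p}=\{\mathbf a:(\mathbf p,\mathbf a)\in U\}$. Let $\lambda(\mathbf r)$ be the average of $|U_{\mathbf p}|$ over all probes. Given $\mathbf r$, the probability that step 3 bans nothing in $U$ is
$$\Big(1-\frac1{2\Pi}\Big)^{\Pi\lambda(\mathbf r)}\le e^{-\lambda(\mathbf r)/2}.\tag{3}$$
This is at most $1/q$ when $\lambda(\mathbf r)>\ell$. The main step is to show that short lists $U_{\mathbf p}$ rarely supply a view.

**LEMMA 5.3.** *Let the formula be unsatisfiable. Let ρ be the fraction of tuples $\mathbf r\in\mathcal R^k$ that have $\lambda(\mathbf r)\le\ell$ and a view contained in $U$. Then $\rho\le1/q$.*

PROOF. Assume that $\rho>0$. Let Ω be the set of sequences $((r_1,y_1),\ldots,(r_k,y_k))$ such that each $y_i$ is accepted for $r_i$, the resulting view lies in $U$, and $\lambda(\mathbf r)\le\ell$. Then $|\Omega|\ge\rho|\mathcal R|^k$.

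Probes range over all sequences of distinct indices, so Ω is invariant under permutations of the coordinates. Let $(Z_1,\ldots,Z_k)$ be uniform in Ω, and write $Z_i=(R_i,Y_i)$. These variables are exchangeable. With $H$ denoting entropy, define
$$G_i=\log(|\mathcal R|F)-H(Z_i\mid Z_{<i}).$$
The $G_i$ are nonnegative, and exchangeability makes them nondecreasing. By the chain rule, they sum to at most $k\log F+\log(1/\rho)$. As $k\ge2w$,
$$\frac k2\,G_w\le k\log F+\log(1/\rho).\tag{4}$$

We bound $G_w$ from below by extracting a proof from $Z_{<w}$. Choose $x_1,\ldots,x_w\in[Q]$ uniformly, independently of each other and of the $Z_i$. Put $P_i=p_{R_i}(x_i)$ and $A_i=Y_i(x_i)$, and write $P$ and $A$ for the resulting $w$-tuples.

We always have $A\in U_P$. By exchangeability, $\mathbb E|U_P|=\mathbb E\lambda(R_1,\ldots,R_k)\le\ell$. Jensen's inequality gives $H(A\mid P)\le\log\ell$.

The pairs $(P_i,A_i)$ are also exchangeable. In the chain rule for $H(A\mid P)$, the last term is therefore the smallest. Hence
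$$H(A_w\mid P,A_{<w})\le\frac{\log\ell}{w}\le\frac1Q.$$
The variables $P_{<w}$ and $A_{<w}$ are functions of $Z_{<w}$ and $x_{<w}$. Moreover, $x_{<w}$ is independent of $(Z_{<w},P_w,A_w)$. It follows that
$$H(A_w\mid P_w,Z_{<w})\le\frac1Q.\tag{5}$$

For each value of $Z_{<w}$, define a proof π. Its bit at position $p$ is the more likely value of $A_w$ given $Z_{<w}$ and $P_w=p$. Ties and positions of probability zero are settled arbitrarily.

A bit whose less likely value has probability $u$ has entropy at least $2u$. So (5) gives
$$\Pr[A_w\ne\pi(P_w)]\le\frac1{2Q}.$$
If the verifier rejects π on $R_w$, then π disagrees with the accepted string $Y_w$ on some query. The index $x_w$ selects that query with probability $1/Q$. The verifier thus accepts π on $R_w$ with probability at least 1/2.

However, π is determined by $Z_{<w}$, and it is accepted on at most $\sigma|\mathcal R|$ random strings. Conditioning on whether acceptance occurs gives
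$$H(R_w\mid Z_{<w})\le1+\log|\mathcal R|-\tfrac12\log(1/\sigma).$$
Given $R_w$, the string $Y_w$ has at most $F$ values. Therefore
$$G_w\ge\tfrac12\log(1/\sigma)-1\ge(2C+2)\log F.$$
Substituting this in (4) yields $\log(1/\rho)\ge Ck\log F=\log q$. ∎

**LEMMA 5.4.** *If the formula is unsatisfiable, then $\alpha(\Gamma)q\le\Lambda$ with probability $1-o(1)$.*

PROOF. Fix $U$. By (3) and Lemma 5.3, each color is open with probability at most $2/q$. The colors are independent, so at least Λ of them are open with probability at most
$$\binom q\Lambda(2/q)^\Lambda\le\frac{2^\Lambda}{\Lambda!}.$$
There are $2^\Lambda$ sets $U$, and $4^\Lambda/\Lambda!=o(1)$. ∎

### 5.3 Proof of Theorem 3.4

Choose an integer $C>1/\delta$, and put $\Delta=3Kq$. Since $K\le\Delta^{1/C}$, for large Δ we have
$$\frac{c_0\Delta^2}{K\epsilon^2\theta}\ge\Delta^{2-\delta}.$$

Take $k=\lceil C'\log n\log\log n\rceil$. For large $n$ we have $\log\Lambda=O(\log n\log\log n)$, with a constant that does not depend on $C'$. On the other hand, $\log\Delta\ge k$. A sufficiently large constant $C'$ therefore ensures that $\Lambda\le\Delta^{\delta/2}$, while $\Delta=n^{O(\log\log n)}$.

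For a satisfiable formula, Lemma 5.2 gives value at least 1/4. For an unsatisfiable formula, Lemmas 5.1 and 5.4 bound the VC-dimension by
$$2\Lambda+O(\log\Delta)\le\Delta^\delta.$$
Both statements hold with probability $1-o(1)$. Lemma 4.3 completes the proof. ∎

## 6. DISCUSSION

Theorem 3.2 applies to every efficiently computable bound on the sample size, because drawing that many transactions is a sampling scheme. For example, unless NP = RP, the least $s$ for which a database is $s$-easy cannot be approximated within a factor $\Delta^{1-\delta}$. To see this, apply the theorem with $\delta/2$. Under its stronger assumption, Theorem 3.4 rules out any efficient valid replacement for the d-index that is bounded by a polynomial in the VC-dimension and $\log\Delta$.

On an easy database, a good small sample is trivial to find, since a random one works. The difficulty lies in knowing that it works. Even an analyst with unlimited time cannot always supply a short proof.

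**COROLLARY 6.1.** *Fix a reporter. Consider a polynomial-time checker that receives a database, a summary and a proof of polynomial length, and accepts only if the report is ε-close. Unless the polynomial hierarchy collapses, for infinitely many Δ there is a $\Delta^\delta$-easy database for which the checker accepts no summary of at most $c_0\Delta^2/(\epsilon^2\theta)$ bits.*

PROOF. Suppose otherwise, and use the reduction of Theorem 3.2. A verifier chooses $z$ in public and asks a prover for a short summary with an accepted proof. For an unsatisfiable formula, these exist with probability $1-o(1)$ by Lemma 4.2. For a satisfiable formula, they exist with probability $o(1)$ by Lemma 4.1. Thus coNP ⊆ AM, which collapses the hierarchy [2]. ∎

The results have limits. They are asymptotic in Δ, and we have not optimized $c_0$ or the bound $\epsilon\le1/256$. They do not restrict methods that can afford $2^\Delta$ time, or that search the pattern space as in [17]. They also do not contradict the savings observed on benchmarks [19, 21, 22]. They show that a polynomial-time guarantee of such savings must use more than the fact that small samples are accurate.

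## 7. CONCLUSION

We studied whether an efficient algorithm can use a small sample whenever the database permits one. Under the stated complexity assumptions and parameter ranges, it cannot. The bound of [4] is optimal up to an absolute constant even on very easy databases. Small VC-dimension does not guarantee a polynomial saving in Δ, and efficient adaptation already fails slightly above logarithmic sample size.

Two questions remain. Can Theorem 3.4 be based on NP ≠ RP alone? Which efficiently checkable properties of real basket data certify that a small sample is enough?
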